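# The Best Stable Cascade of N Resonators Matches a Delay to an Order Asymptotic to √(8N)

Claude

*Autonomous unpublished manuscript*

Porr, von Ferber, and Wörgötter (2003) approximated the inverse controller of a reflex, in the case where it is a pure delay, by matching Taylor coefficients with a transfer function that has poles but no zeros. One pole pair gives order 2, and two pairs give order 4. Here we determine how far stable transfer functions without zeros, that is, cascades of resonators, can continue this sequence. With N resonators of arbitrary positive damping, the highest order is $(1+o(1))\sqrt{8N}$, and the smallest error on a fixed low-frequency band is $\exp(-(1+o(1))\sqrt{2N}\log N)$. If the quality factors are bounded by a fixed $Q>1/\sqrt2$, the highest order is $N^{\arccos(1/(2Q))/\pi}$, up to factors depending on Q. At $Q=1/\sqrt2$, no cascade exceeds order 2.

## 1 Introduction

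An organism that receives a cue some time T before a disturbance can spare itself a reflex by replaying the cue, with inverted sign, after exactly that time. If the cue is unfiltered and unaffected by the motor output, the ideal feedforward controller is therefore $-e^{-sT}$. Isotropic sequence order (ISO) learning has to build this controller from resonators, as does its successor, input correlation learning (Porr & Wörgötter, 2006).

To show that resonators suffice, Porr et al. (2003) replaced $e^{sT}$ by a Taylor polynomial and fitted resonators to its reciprocal (their equations 3.10 and 3.16). One resonator with quality factor $1/\sqrt2$ reproduces the second-order approximation. They fitted two resonators numerically to the fourth-order one and took this as evidence that the approximation keeps improving. Counting parameters indeed suggests order 2N for N pole pairs. A controller must be stable, however, and the Taylor polynomial fails this test from degree 5 on. One may spend additional poles on restoring stability. The question is how many are needed.

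The classical remedies answer other questions. Padé approximants introduce zeros (see Saff & Varga, 1975). Bessel filters have no zeros but match only the phase (Thomson, 1949), so their order in the present sense is 1. In function theory, limits of polynomials with zeros in a half-plane or sector have long been studied (Lindwart & Pólya, 1914; Szász, 1943; Korevaar, 1951), as has the influence of the speed of convergence on the zeros (Ganelius, 1954). Our lower bounds belong to this tradition. In numerical analysis, the same equations describe sequences of complex Euler steps (George, Jung, & Mangan, 2021), and positive real parts impose order barriers on particular families of composition methods (Blanes, Casas, Chartier, & Murua, 2013). Finally, a quadratic cost is familiar from equal-weight quadrature on an interval (Bernstein, 1937). We know of no earlier determination of the degree that a stable polynomial needs in order to match the exponential to a given high order.

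We prove that order k costs $(1+o(1))k^2/8$ resonators, by a lower bound and a construction with the same constant. We also find the exact exponent of this cost when the resonators have bounded quality. All of these results concern transfer functions without zeros. Sums of resonators with a nonconstant numerator are not subject to the bounds.

Section 2 fixes the notation. Section 3 first derives the necessary degree, then constructs cascades that attain it, and then turns to bounded quality. The longer estimates are collected in the appendix.

## 2 The Resonator Approximation: A Brief Summary

We take the delay as the unit of time. Up to its gain, a stable resonator has the transfer function

$$\frac1{1+as+bs^2},\qquad a,b>0, \tag{2.1}$$

and its quality factor is $\sqrt b/a$. Overdamped resonators are allowed. A real polynomial with all zeros in $\operatorname{Re}s<0$ is called *Hurwitz*. A cascade of at most N resonators thus has the transfer function $\rho/p(s)$, where $\rho$ is real and p is Hurwitz of even degree $n\le2N$ with $p(0)=1$.

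We say that p has *order k* if

$$p(s)=e^s+O(s^{k+1}). \tag{2.2}$$

With $\rho=-1$, the cascade then matches $-e^{-s}$ to the same order. Write

$$p(s)=p(0)\prod_{j=1}^n(1+z_js),\qquad \operatorname{Re}z_j>0,\qquad S_l=\sum_jz_j^l. \tag{2.3}$$

For $p(0)=1$, taking logarithms turns equation 2.2 into

$$S_1=1,\qquad S_2=\dots=S_k=0. \tag{2.4}$$

Let $k_N$ be the highest order attainable with at most N resonators, and let $k_{N,Q}$ be the highest order when all quality factors are at most Q. The best precision on a band is

$$\varepsilon_N(\Omega)=\inf_{\rho,p}\ \max_{|\omega|\le\Omega}\left|\frac{\rho}{p(i\omega)}+e^{-i\omega}\right|, \tag{2.5}$$

where the infimum runs over all cascades of at most N resonators.

We will use the set $\Xi=\{1/(\pi(j+\frac12)):j\in\mathbb Z\}$ of reciprocal zeros of the cosine. The letters c and C denote positive constants that may change from line to line and never depend on k or N.

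## 3 Analytical Treatment of the Stability Constraint

**3.1 Behavior of the Truncated Series.** The only polynomial of degree n and order n is the Taylor polynomial. When it is made monic, its third Hurwitz determinant is $2n^2(n-1)(n-2)(5-n)$. This gives the well-known instability for $n\ge5$, so order 2N is out of reach once $N\ge3$.

Stability also limits growth. We have $|1+zs|^2\le\exp(2\operatorname{Re}(zs)+|zs|^2)$ and

$$\sum|z_j|^2=2\sum(\operatorname{Re}z_j)^2-S_2\le2S_1^2-S_2.$$

Every Hurwitz polynomial therefore obeys an inequality of the type due to Szász (1943),

$$|p(s)|\le|p(0)|\exp\left(S_1|s|+(S_1^2-S_2/2)|s|^2\right). \tag{3.1}$$

**3.2 Raising the Order by Adding Resonators.** Our main result is the following.

**Theorem 1.** *As $N\to\infty$, and for every fixed $\Omega>0$,*

$$k_N=(1+o(1))\sqrt{8N},\qquad \log\varepsilon_N(\Omega)=-(1+o(1))\sqrt{2N}\,\log N.$$

*3.2.1 The Necessary Degree.* In the next two statements, k runs through any infinite set of positive integers. The first says that a Hurwitz polynomial close to $e^s$ on the unit disk cannot grow much faster than $e^{|\operatorname{Re}s|}$ on disks of radius comparable to k.

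**Lemma 1.** *If $p_k$ is Hurwitz and $|p_k(s)-e^s|\le e^{-k}$ for $|s|\le1$, then $k^{-1}\log|p_k(kw)|\le|\operatorname{Re}w|+o(1)$, uniformly on compact subsets of $\mathbb C$.*

The proof is in section A.1.

**Proposition 1.** *If $p_k$ is Hurwitz of degree $n_k$ and $|p_k(s)-e^s|\le(C/k)^k$ for $|s|\le1$, then $\liminf n_k/k^2\ge1/4$.*

**Proof.** Put $g=p_k-e^s$ and $u_k(w)=k^{-1}\log|g(kw)|$. This function is subharmonic. By lemma 1, it is at most $|\operatorname{Re}w|+o(1)$ on compact sets. By hypothesis, it is at most $\log(C/k)$ on $|w|=1/k$.

Cut the plane along the two slits $\{iy:|y|\ge1\}$. On the cut plane, $\operatorname{Re}\sqrt{1+w^2}$ is harmonic and at least $|\operatorname{Re}w|$. The function

$$G_0(w)=\log\left|\frac{1+\sqrt{1+w^2}}{w}\right|$$

is positive and harmonic there for $w\ne0$. It vanishes on the slits and at infinity, and it equals $-\log|w|+O(1)$ near 0.

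Fix $0<\eta<1$, and take R so large that $G_0\le\eta$ on $|w|=R$. For large k, the inequality

$$u_k\le\operatorname{Re}\sqrt{1+w^2}-(1-\eta)G_0+2\eta$$

holds on the boundary of the cut annulus $1/k<|w|<R$, and hence inside it. Let $\eta\to0$, and apply Cauchy's estimate on a circle of radius 1 about $iky$. For $0<|y|<1$, we obtain

$$\limsup\frac1k\log\big(|g(iky)|+|g'(iky)|\big)\le-W(y), \tag{3.2}$$

where $W(y)=\operatorname{arcosh}(1/|y|)-\sqrt{1-y^2}>0$.

Now consider

$$\sigma=\frac{p_k-p_k'}{p_k+p_k'}=\frac{g-g'}{2e^s+g+g'}. \tag{3.3}$$

In the closed right half-plane, $\operatorname{Re}(p_k'/p_k)>0$, so $\sigma$ is analytic and bounded by 1 there. For $x>0$, Poisson's inequality gives

$$-x\log|\sigma(x)|\ge\frac1\pi\int_{-\infty}^\infty\frac{x^2}{x^2+\omega^2}\log\frac1{|\sigma(i\omega)|}\,d\omega.$$

Since $\sigma(x)=1-2n_k/x+O(x^{-2})$, letting $x\to\infty$ yields

$$2n_k\ge\frac1\pi\int_{-\infty}^\infty\log\frac1{|\sigma(i\omega)|}\,d\omega. \tag{3.4}$$

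Substitute $\omega=ky$. Equations 3.2 and 3.3 and Fatou's lemma show that

$$\liminf\frac{2n_k}{k^2}\ge\frac1\pi\int_{-1}^1W(y)\,dy=\frac1\pi\left(\pi-\frac\pi2\right)=\frac12.\qquad∎$$

*3.2.2 Solutions That Attain the Bound.* We now show that the constant 1/4 cannot be raised.

**Proposition 2.** *There are Hurwitz polynomials of order k and even degree at most $(1/4+o(1))k^2$.*

It suffices to find a polynomial

$$E(s)=\prod_{j=1}^{n/2}(1+x_j^2s^2)=\cosh s+O(s^{k+2}) \tag{3.5}$$

with distinct $x_j>0$. Then $p=E+E'$ has order k. It is Hurwitz because $\operatorname{Re}(E'/E)\ge0$ in the closed right half-plane away from the zeros of E, while $E'\neq0$ at those zeros.

The hyperbolic cosine is itself such a product, taken over the infinitely many positive points of $\Xi$. We will replace the points of $\Xi$ near 0 by finitely many, and then remove the remaining error by a very small displacement of all points.

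**Proof.** *Step 1: The nodes.* Fix $0<\eta<1/2$ and integers $M\ge1$ and $A\ge16/\eta$. Put $J=4A$ and $U=k^{1/4}$. Constants may depend on $\eta$, M, and A, and k is taken large. Let $B(v)$ be $\sin^{2M}(v/2)$ divided by its mean value. Define

$$\chi(v)=\left(1-\frac{v^2}{U^2}\right)_+^J,\qquad \mu(v)=\frac{1-\chi(v)+\chi(v)B(v)}{v^2}. \tag{3.6}$$

The density $\mu$ is even and of class $C^{J-1}$. It and its first $J-1$ derivatives are bounded independently of k. It equals $v^{-2}$ for $|v|\ge U$. For $|v|\le U$, it is at least $U^{-2}$, because $1-\chi\ge v^2/U^2$ there.

The identity $\sum_{j\in\mathbb Z}(v+2\pi j)^{-2}=1/(4\sin^2(v/2))$ gives, as $k\to\infty$,

$$I:=\int_{\mathbb R}\mu\ \longrightarrow\ \int_{\mathbb R}\frac{B(v)}{v^2}\,dv=\int_0^{2\pi}\frac{B(v)\,dv}{4\sin^2(v/2)}=\frac{\pi M}{2M-1}.$$

Let n be the smallest even integer for which $\lambda:=\pi n/I\ge k^2/(2(1-\eta))$. Then

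$$\frac n{k^2}\longrightarrow\frac{M}{2(2M-1)(1-\eta)}. \tag{3.7}$$

The function $\tau(v)=(\lambda/\pi)\int_v^\infty\mu$ decreases from n to 0. Define the nodes $v_1,\dots,v_n$ by $\tau(v_j)=j-\frac12$. They are nonzero, symmetric about 0, and at least $c/\lambda$ apart. In $|v|\ge U$, they are exactly the points of $\lambda\Xi$. Every point of $[-U,U]$ lies within $\pi U^2/\lambda$ of a node in that interval.

*Step 2: The approximate solution.* Put $q(u)=\prod_j(1-v_j/u)$. Then $q(u)=e^{\gamma(u)}\cos(\lambda/u)$, where

$$\gamma(u)=\sum_{|v_j|\le U}\Psi_u(v_j)-\sum_{v\in\lambda\Xi,\ |v|\le U}\Psi_u(v),\qquad\Psi_u(v)=\tfrac12\log\left(1-\frac{v^2}{u^2}\right). \tag{3.8}$$

The function $\gamma$ is even, analytic off $[-U,U]$, and zero at infinity. Let $h=A\log k$, and let $\Gamma$ be the positively oriented curve at distance $h+1$ from $[-U,U]$. We need two estimates, which are proved in sections A.2 and A.3.

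**Lemma 2.** *If $\phi$ is a polynomial of degree at most k with $|\phi|\le1$ on $\Xi$, then uniformly for complex $|x|\le k^{-3/2}$,*

$$|\phi(x)|\le Ck\exp\left((\tfrac12+o(1))k^2|\operatorname{Im}x|\right).$$

**Lemma 3.** *On $\Gamma$, we have $|\gamma|\le Ck^{3-A}$.*

*Step 3: The correction.* For real polynomials $\phi$ of degree at most k, define the real linear functional

$$\Lambda(\phi)=\frac1{2\pi i}\oint_\Gamma\phi(u)\left(e^{-\gamma(u)}-1\right)du.$$

Let $S=\sup_{\lambda\Xi}|\phi|$. Lemma 2 and the choice of $\lambda$ give

$$|\phi(u)|\le CkS\,e^{(1-\eta/2)|\operatorname{Im}u|}\qquad(|u|\le2U). \tag{3.9}$$

In particular, $|\phi'|\le CkS$ on $[-U,U]$. By step 1, $S\le\max_j|\phi(v_j)|+CkSU^2/\lambda$. Since $kU^2/\lambda\to0$, it follows that $S\le2\max_j|\phi(v_j)|$. Equation 3.9 and lemma 3 now yield

$$|\Lambda(\phi)|\le CU\cdot kS\,k^{(1-\eta/2)A}\cdot k^{3-A}\le Ck^{-3}\max_j|\phi(v_j)|.$$

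By the Hahn–Banach theorem, $\Lambda(\phi)=\sum_jc_j\phi(v_j)$ with real $c_j$ and $\sum|c_j|\le Ck^{-3}$. Because $\gamma$ is even, $\Lambda$ vanishes on even polynomials. We may therefore take opposite coefficients at opposite nodes. Then $r(u)=\sum_jc_j/(u-v_j)$ is even, and comparing Laurent coefficients at infinity gives $r=e^{-\gamma}-1+O(u^{-k-2})$. Hence

$$q(u)(1+r(u))=\cos(\lambda/u)+O(u^{-k-2}). \tag{3.10}$$

The product $u^nq(1+r)$ is a real, even, monic polynomial of degree n. Around each node, draw a circle whose radius is one-third of the smallest gap between nodes. On these circles, $|r|\le C\lambda k^{-3}<1$. By Rouché's theorem, each circle contains exactly one zero of the polynomial. This zero is real by symmetry, and it is nonzero because no circle encloses the origin.

Substituting $u=i\lambda/s$ in equation 3.10 therefore gives equation 3.5. Finally, the limit in equation 3.7 is arbitrarily close to 1/4 for large M and small $\eta$. ∎

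*3.2.3 From Order to Precision.* We can now prove theorem 1. Let p be Hurwitz of large order k. Equation 3.1 bounds $p-e^s$ by a constant on $|s|\le3$. Schwarz's lemma then bounds it by $C3^{-k}\le e^{-k}$ on the unit disk. Lemma 1 gives $|p-e^s|\le e^{2k}$ on $|s|=k$, and a second use of Schwarz's lemma gives

$$|p(s)-e^s|\le e^{2k}(|s|/k)^{k+1}\qquad(|s|\le k). \tag{3.11}$$

Thus proposition 1 applies. Together with proposition 2, it shows that $k_N^2/4\sim2N$, which is the first claim. Equation 3.11 also shows that

$$\log\varepsilon_N(\Omega)\le-(1+o(1))k_N\log k_N=-(1+o(1))\sqrt{2N}\log N.$$

For the reverse inequality, fix $\eta>0$ and put $k=\lceil(1+\eta)\sqrt{8N}\rceil$. Suppose that $\varepsilon_N(\Omega)<k^{-k}$ for infinitely many N. After absorbing the gain, we have Hurwitz polynomials p of degree at most 2N with $|p-e^s|\le2k^{-k}$ on $[-i\Omega,i\Omega]$.

On this segment, p differs from the Taylor polynomial of degree 2N by at most $3k^{-k}$. Markov's inequality, applied twice, shows that $p(0)$, $p'(0)$, and $p''(0)$ tend to 1. Equation 3.1 then gives $|p(s)|\le2e^{2|s|+2|s|^2}$.

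Put $s=i\Omega(\zeta+\zeta^{-1})/2$. We have $\log|p-e^s|\le-k\log k+\log2$ on $|\zeta|=1$, and $\log|p-e^s|\le Ck$ on $|\zeta|=\sqrt k$. By the three-circles theorem, $\log|p-e^s|\le-k\log k+O(k)$ on every fixed circle $|\zeta|=r>1$. Choosing r so that the image ellipse encloses the unit disk, we get the same bound for $|s|\le1$. Proposition 1 now demands $2N\ge(1/4-o(1))k^2$, contrary to the choice of k. Hence $\varepsilon_N(\Omega)\ge k^{-k}$ for large N, and letting $\eta\to0$ completes the proof. ∎

**3.3 Resonators of Bounded Quality.** Physical resonators cannot have arbitrarily weak damping. For $Q>1/2$, the bound Q on all quality factors is equivalent to

$$|\arg z_j|\le\beta\quad\text{for all }j,\qquad\beta=\arccos\frac1{2Q}. \tag{3.12}$$

**Theorem 2.** *Let $N\ge1$. Then $k_{N,Q}=1$ for $0<Q<1/\sqrt2$, and $k_{N,Q}=2$ for $Q=1/\sqrt2$. For $Q>1/\sqrt2$, there are positive constants depending only on Q such that*

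$$c\,N^{\beta/\pi}\le k_{N,Q}\le C\,N^{\beta/\pi}.$$

The first two cases follow from equation 2.4. Order 1 can always be reached by scaling. If $Q<1/\sqrt2$, every $\operatorname{Re}z_j^2$ is positive, so $S_2>0$. If $Q=1/\sqrt2$, then $S_2=0$ forces $\arg z_j=\pm\pi/4$ for all j, and so $S_3<0$. The resonator $1/(1+s+s^2/2)$ of Porr et al. (2003) attains order 2.

From now on, $\pi/4<\beta<\pi/2$, constants may depend on $\beta$, and k may be assumed large. We put

$$\alpha=\frac\pi{2\beta}\in(1,2),\qquad\alpha'=\frac\pi{2\pi-2\beta}\in(\tfrac23,1),\qquad\text{so that}\quad1+\frac\alpha{\alpha'}=\frac\pi\beta. \tag{3.13}$$

Section A.4 proves that order k requires degree at least $ck^{\pi/\beta}$. For the construction, let K be the image of the closed unit disk under $Z(w)=(1-w)^{1/\alpha}$. This is a drop-shaped subset of the sector in equation 3.12, with its tip at 0. The key estimate is proved in section A.5.

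**Lemma 4.** *For every real polynomial $f(z)=\sum_{l=2}^ky_lz^l$, the total variation of $\operatorname{Re}f(Z(e^{i\theta}))$ on $0\le\theta\le\pi$ is at most $C_0k^{\pi/\beta}\max_K\operatorname{Re}f$.*

We pass from this estimate to an exact solution by the topological argument of Kane (2015; see also Bondarenko, Radchenko, & Viazovska, 2013). Put $\Phi(\theta)=(\operatorname{Re}Z(e^{i\theta})^l)_{l=2}^k$ for $0\le\theta\le\pi$. For a unit vector y, let $m(y)=\max_\theta y\cdot\Phi(\theta)$. By symmetry and the maximum principle, $m(y)=\max_K\operatorname{Re}f$. Since f is not constant, lemma 4 shows that $m(y)>0$.

By compactness, we can choose L so large that for every unit y, the mean of $y\cdot\Phi$ under the probability density proportional to $e^{Ly\cdot\Phi}$ is at least $m(y)/2$. For $|y|\le1$, let $\theta_j(y)\in(0,\pi)$ be the quantile of this density at level $(j-\frac12)/N$. It depends continuously on y. For unit y, comparing each value $y\cdot\Phi(\theta_j)$ with the mean over its cell of probability $1/N$ gives

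$$y\cdot\sum_{j=1}^N\Phi(\theta_j(y))\ge\left(\frac N2-C_0k^{\pi/\beta}\right)m(y).$$

If $N>2C_0k^{\pi/\beta}$, the continuous vector field $\sum_j\Phi(\theta_j(y))$ points outward on the unit sphere. By Brouwer's theorem, it has a zero in the ball. At this zero, the N points $Z(e^{i\theta_j})$ and their conjugates satisfy $S_2=\dots=S_k=0$ and $S_1>0$. Dividing them by $S_1$ gives a solution of equations 2.4 and 3.12. This proves theorem 2. ∎

## 4 Discussion

The pole-only approximation of the inverse controller can be continued to every order without losing stability, but the cost is quadratic where a parameter count suggests that it is linear. The unstable Taylor approximation with N pole pairs has band error $\exp(-(2+o(1))N\log N)$. Stability replaces the factor 2N in this exponent by $\sqrt{2N}$.

Damping makes the cost higher still. The exponent $\beta/\pi$ tends to 1/2 as $Q\to\infty$ and equals 1/3 at $Q=1$. At $Q=0.9$, the value used in the numerical integration of Porr et al. (2003), it is about 0.31. As Q decreases to $1/\sqrt2$, the exponent tends to 1/4, and at $1/\sqrt2$ itself the order stops growing altogether. Their analytical solution thus lies exactly at the threshold.

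Since $p(s)=\prod(1+z_js)$ is the stability polynomial of a sequence of Euler steps, theorem 1 also has a numerical meaning. For linear equations with constant coefficients, order k requires $(1/4+o(1))k^2$ steps if the steps have positive real parts and form a system closed under conjugation. This number also suffices.

Our results concern what can be represented and say nothing about the convergence of a learning rule. The absence of zeros is essential. The lth Taylor coefficient of equation 2.1 has degree l in a, so the first N coefficients are linearly independent functions of the parameters. A weighted sum of N suitable resonators therefore reaches order at least $N-1$. Porr et al. (2003) treated zeros as phase factors of secondary importance. Theorem 1 shows that a stable bank cannot have order proportional to N without them. It remains open how the highest order depends on the number of zeros between these two extremes.

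## Appendix

Here we prove the four lemmas and the degree bound of section 3.3. We use one classical fact. The measure $\nu=\sum_{\xi\in\Xi}\xi^2\delta_\xi$ has mass 1, and the Lommel polynomials

$$L_{-1}=0,\qquad L_0=1,\qquad L_{j+1}(x)=(2j+1)xL_j(x)-L_{j-1}(x) \tag{A.1}$$

are orthogonal with respect to it, with $\int L_j^2\,d\nu=1/(2j+1)$ (Dickinson, 1954). This is a restatement of Lambert's continued fraction for the tangent.

**A.1 Growth of Stable Approximations.** We prove lemma 1. Write $p=p_k$, and let E be its even part. For $\operatorname{Re}s>0$, we have $|p(-s)|<|p(s)|$. Hence all zeros of E are imaginary, and $\operatorname{Re}(p/E)>0$ in the right half-plane.

Write $E(s)=E(0)\prod(1+x_j^2s^2)$ and $\tilde\nu=\sum x_j^2(\delta_{x_j}+\delta_{-x_j})$. Then

$$\frac{E'(s)}{E(s)}-\tanh s=\int\frac{s}{1+s^2x^2}\,d(\tilde\nu-\nu)(x). \tag{A.2}$$

On the unit disk, $\log(E/\cosh)=O(e^{-k})$. Comparing Taylor coefficients in equation A.2, we see that the lth moments of $\tilde\nu$ and $\nu$ differ by at most $C(l+2)e^{-k}$.

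Fix $R>2$, let $1\le s\le Rk$, and take an odd integer $m\sim k^{3/4}$. The numbers $g_j=i^{-j}L_j(i/s)$ satisfy $g_{j+1}=(2j+1)g_j/s+g_{j-1}$. Those with even index are therefore at least 1, and

$$|L_m(i/s)|\ge\frac{1+5+\dots+(2m-1)}{s}\ge\frac{m^2}{2s}\ge1$$

for large k. Because $L_m^2$ is even, there is a polynomial $\Pi$ of degree $2m-2$ with

$$\frac1{1+s^2x^2}=\Pi(x)+\frac{L_m(x)^2}{L_m(i/s)^2\,(1+s^2x^2)}.$$

The coefficients of $\Pi$ and $L_m^2$ are at most $k^{O(m)}=e^{o(k)}$ in modulus. Their integrals against $\tilde\nu-\nu$ are thus at most $e^{-k+o(k)}$. In particular, $\int L_m^2\,d(\tilde\nu+\nu)\le C/m$. The modulus of equation A.2 is consequently at most

$$e^{-k+o(k)}+Cs^3/m^5=o(1).$$

Integration gives $\log E(s)=s+o(k)$ on $[1,Rk]$. Harnack's inequality for $p/E$ gives $c/s\le p(s)/E(s)\le Cs$, so $\log p(s)=s+o(k)$ there as well.

The functions $\ell_k(w)=k^{-1}\log p(kw)$ are analytic for $\operatorname{Re}w>0$. On the positive axis, they are real and converge to w. Their derivatives have positive real part, and $\ell_k(2)-\ell_k(1)\to1$. By Harnack's inequality, the derivatives, and hence the functions, are locally bounded. Vitali's theorem shows that $\ell_k(w)\to w$ locally uniformly in the half-plane.

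Finally, because all zeros of p lie to the left,

$$|p(kw)|\le\big|p\big(k(|\operatorname{Re}w|+\eta+i\operatorname{Im}w)\big)\big|$$

for every w and every $\eta>0$. The lemma follows. ∎

**A.2 Polynomials Bounded on Ξ.** We prove lemma 2. Let $|x|\le k^{-3/2}$ and $0\le j\le k$. Write $(2j+1)x=a_j+ib_j$, which is uniformly $o(1)$. With all polynomials evaluated at x, put

$$X_j=|L_j|^2+|L_{j-1}|^2,\qquad Y_j=X_j-a_j\operatorname{Re}(L_j\overline{L_{j-1}}).$$

Then $Y_0=1$ and $X_j=(1+o(1))Y_j$. Equation A.1 gives the identity

$$Y_{j+1}-Y_j=b_j^2|L_j|^2+2b_j\operatorname{Im}(L_j\overline{L_{j-1}})-2\operatorname{Re}(x)\operatorname{Re}(L_{j+1}\overline{L_j}).$$

The right side is at most $(|b_j|+b_j^2)X_j+|x|X_{j+1}$. Hence

$$Y_{j+1}\le Y_j\exp\big((1+o(1))(|b_j|+|x|)\big).$$

Since $\sum_{j<k}|b_j|=k^2|\operatorname{Im}x|$, we obtain $|L_j(x)|^2\le C\exp((1+o(1))k^2|\operatorname{Im}x|)$.

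Now expand $\phi$ in the $L_j$. As $\int|\phi|^2d\nu\le1$, the Cauchy–Schwarz inequality gives $|\phi(x)|^2\le\sum_{j\le k}(2j+1)|L_j(x)|^2$, which proves the lemma. ∎

**A.3 The Error of the Approximate Solution.** We prove lemma 3. Fix $u\in\Gamma$, and write $\Psi=\Psi_u$. Within distance h of $[-U,U]$, the function $\Psi(v)/v^2$ is analytic and $O(\log k)$. On the interval itself, the derivatives of $\Psi$ of orders 1 through J are $O(1)$.

Let $v(\tau)$ be the inverse of $\tau(v)$, and let $\tau_0=\lambda/(\pi U)$. Define

$$F(\tau)=\Psi(v(\tau))\,\mathbf 1_{\tau_0\le\tau\le n-\tau_0}-\Psi\!\left(\frac\lambda{\pi\tau}\right)\mathbf 1_{\tau\ge\tau_0}-\Psi\!\left(\frac\lambda{\pi(n-\tau)}\right)\mathbf 1_{\tau\le n-\tau_0}.$$

Equation 3.8 says that $\gamma(u)=\sum_{j\in\mathbb Z}F(j+\frac12)$.

The function $v(\tau)$ is $C^J$ and equals $\lambda/(\pi\tau)$ for $\tau\le\tau_0$. The first two terms of F therefore agree at $\tau_0$ together with J derivatives. The same holds for the first and third terms at $n-\tau_0$. Thus F is $C^J$ on the real line. It and its derivatives are $O(\tau^{-2})$ at infinity, so Poisson summation gives

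$$\left|\gamma(u)-\int F\right|\le\int|F^{(J)}|. \tag{A.3}$$

For the first term of F, we have $d/d\tau=-\pi(\lambda\mu)^{-1}d/dv$. Since $\mu\ge U^{-2}$ and the derivatives of $\mu$ are bounded, its Jth derivative is $O((U^4/\lambda)^J)=O(k^{-J})$. Its support has length $O(k^2)$.

For the other two terms, $d/d\tau=\mp(\pi v^2/\lambda)\,d/dv$. Their Jth derivatives are $O(\lambda^{-J}v^2U^{2J-2})$, while $|d\tau|=\lambda\,dv/(\pi v^2)$ with $0<v\le U$. Altogether, the right side of equation A.3 is $O(k^{2-J})$.

It remains to estimate

$$\int F=\frac\lambda\pi\int_{-U}^U\frac{\Psi(v)}{v^2}\left(1-\frac{v^2}{U^2}\right)^J(B(v)-1)\,dv.$$

The factor $B-1$ is a fixed linear combination of the $e^{ilv}$ with $1\le|l|\le M$. For each l, replace the segment by the other three sides of a rectangle of height h, above the axis if $l>0$ and below it if $l<0$. On the horizontal side, $|e^{ilv}|\le k^{-A}$. On the vertical sides, $|1-v^2/U^2|\le3h/U$. Since $U^J=k^A$, we obtain

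$$\left|\int F\right|\le C\lambda\log k\,\big(Uk^{-A}+h(3h/U)^J\big)\le Ck^{3-A}.\qquad∎$$

**A.4 The Necessary Degree for Bounded Quality.** Let p have degree n and order k and satisfy equation 3.12. Rescale s so that the smallest modulus of a zero is 1. Then $p(s)=e^{Ts}+O(s^{k+1})$ for some $T>0$. Put $F=p'/p=\sum(s-s_j)^{-1}$, where the $s_j$ are the zeros, and put $R=k^{1/\alpha'}$.

Let $\Sigma$ be the sector $|\arg s|<\pi-\beta$. For $s\in\Sigma$ with $\operatorname{Im}s\ge0$, all $s-s_j$ lie in the cone $-\beta\le\arg\le\max(\beta,\arg s)$, whose opening is less than $\pi$. For $|s|<\cos\beta$, they all have positive real part. By symmetry, F omits $(-\infty,0]$ on the union of $\Sigma$ and this disk. On that union,

$$\sigma=\frac{\sqrt{F/T}-1}{\sqrt{F/T}+1}$$

is analytic, is bounded by 1, and has a zero of order at least k at 0.

With $r_0=\frac12\cos\beta$, Schwarz's lemma gives $|\sigma(s)|\le(|s|/2r_0)^k$ for $|s|\le r_0$. The map $\zeta=s^{\alpha'}$ takes $\Sigma$ onto the right half-plane. There, a fixed boundary segment about 0 has harmonic measure at least $c\operatorname{Re}\zeta/(1+|\zeta|^2)$. Write $r=|s|$ and $\vartheta=\pi-\beta-|\arg s|$. The two-constants theorem gives

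$$|\sigma(s)|\le\exp\big(-c\,\vartheta\,(R/r)^{\alpha'}\big)\qquad(s\in\Sigma,\ r\ge r_0). \tag{A.4}$$

At $s=R$, this implies $F(R)\ge cT$. Since $F(R)\le n/R$, we have

$$TR\le Cn. \tag{A.5}$$

Let $\kappa>0$ be a small constant, chosen below. Suppose that $r\le R$ and $\vartheta\ge\kappa(r/R)^{1/2}$. Because $\alpha'>2/3$, the two bounds on $\sigma$ show that $|\sigma|\le1-c$ and $|\sigma|\le C(r/R)^2$. Hence $|F-T|\le CT(r/R)^2$. The same conditions hold along the segment from 0 to s. Integrating along it, we find that the subharmonic function $V(s)=\log|p(s)e^{-Ts}|$ satisfies

$$V(s)\le Cn(r/R)^3. \tag{A.6}$$

In the variable $w=-s/R$, the rest of the disk $|w|<1/4$ is the region

$$\mathcal R=\{0<|w|<\tfrac14,\ |\arg w|<\beta+\kappa|w|^{1/2}\}.$$

Consider the harmonic function $H=\operatorname{Re}(w^\alpha-w^{\alpha+1/2})$ on $\mathcal R$. With $t=|\arg w|$,

$$H/|w|^{\alpha+1/2}=|w|^{-1/2}\cos(\alpha t)-\cos((\alpha+\tfrac12)t).$$

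For $t\le\beta$, this is at least $2\cos(\alpha t)-\cos((\alpha+\frac12)t)$, which is positive on $[0,\beta]$. For $\beta\le t\le\beta+\kappa|w|^{1/2}$, it is at least $\sin(\beta/2)-4\kappa$. We choose $\kappa$ so that this is positive. Then $H\ge c|w|^{\alpha+1/2}$ on the closure of $\mathcal R$.

On the two curved sides of $\mathcal R$, equation A.6 gives $V\le CnH$. The same holds on the arc $|w|=1/4$, by equation A.5 and the bound

$$V(s)\le|s|\Big(T+\sum|z_j|\Big)\le|s|\,T\,(1+1/\cos\beta).$$

By the maximum principle, $V\le CnH\le Cn|w|^\alpha$ throughout $\mathcal R$. Together with equation A.6, this gives $V\le CnR^{-\alpha}$ on $|s|=3$.

On the other hand, $pe^{-Ts}-1$ has a zero of order at least $k+1$ at 0 and equals $-1$ somewhere on the unit circle. By Schwarz's lemma, its maximum modulus on $|s|=3$ is at least $3^{k+1}$. Thus $\max_{|s|=3}V\ge k$, and

$$n\ge ckR^\alpha=ck^{\pi/\beta}.\qquad∎$$

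**A.5 The Variation Estimate.** We prove lemma 4. By scaling, it suffices to bound the variation by $Ck^{\pi/\beta}$ whenever $v=1-\operatorname{Re}f$ is nonnegative on K.

The set K is convex, since $\operatorname{Re}(1+wZ''/Z')>0$ in the disk. Its boundary is analytic except at 0, where two Dini-smooth arcs meet at the exterior angle $\pi/\alpha'$. Near the preimage $w_0$ of such a corner, the exterior conformal map and its derivative are comparable in modulus to $|w-w_0|^{1/\alpha'}$ and $|w-w_0|^{1/\alpha'-1}$ (Pommerenke, 1992, theorem 3.9). Let G be the Green function of the exterior of K with pole at infinity, extended by 0 to K. It follows that, outside K,

$$G(z)\le C|z|^{\alpha'},\qquad|\nabla G(z)|\le C/|z|. \tag{A.7}$$

*A local bound.* We first prove a local form of the Bernstein–Walsh inequality, in the spirit of Dzyadyk's. Let a be an interior point of K at distance d from the boundary, and let $A\ge1$ be fixed. We claim that if $G=O(1/k)$ on $|z-a|\le2Ad$, then

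$$|f'(z)|\le Cv(a)/d\qquad(|z-a|\le Ad). \tag{A.8}$$

By convexity, every point $\zeta$ of $K'=(a+K)/2$ is at distance at least $d/2$ from $\partial K$. In the fixed convex domain K, it is joined to a by a Harnack chain of $O(\log(2+|\zeta-a|/d))$ disks. The gradient estimate for positive harmonic functions then gives

$$|f'(\zeta)|\le\frac{4v(\zeta)}d\le\frac{v(a)}d\left(2+\frac{|\zeta-a|}d\right)^C. \tag{A.9}$$

This proves equation A.8 for $z\in K'$.

For the other z, let $\omega_z$ be harmonic measure in the exterior of $K'$. The Green function of that exterior is $G(2z-a)$, so

$$\log|f'(z)|\le kG(2z-a)+\int\log|f'|\,d\omega_z.$$

The first term is bounded. Since $K'$ is connected and contains a, Beurling's estimate gives $\omega_z\{|\zeta-a|>td\}\le Ct^{-1/2}$ (see Garnett & Marshall, 2005). By equation A.9, the integral is therefore at most $\log(v(a)/d)+C$. This proves the claim.

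*The tip.* Put $\delta=k^{-1/\alpha'}$, $\theta_0=\delta^\alpha$, and $\tilde v=v\circ Z$. For $a=\delta$, the distance d is comparable to $\delta$. Equations A.7 and A.8 give $|f'|\le Cv(\delta)/\delta$ on $|z|\le\delta$. As $f(0)=f'(0)=0$, it follows that

$$v(t\delta)\le1+Ct^2v(\delta)\qquad(0<t<1).$$

Harnack's inequality for $\tilde v$ at the points $1-\theta_0$ and $1-t^\alpha\theta_0$ gives $v(t\delta)\ge\frac12t^\alpha v(\delta)$. Because $\alpha<2$, a small fixed t yields

$$v(\delta)\le C. \tag{A.10}$$

This is the step that needs $Q>1/\sqrt2$. The boundary arc $0\le\theta\le\theta_0$ lies in $|z|\le\delta$ and has length $O(\delta)$. It therefore contributes $O(1)$ to the variation.

*The remaining boundary.* For $\theta_0\le\theta\le\pi$, take $a=Z((1-\theta/k)e^{i\theta})$. By Koebe's theorem, d is comparable to $\theta^{1/\alpha}/k$, and thus to $|a|/k$. The point $Z(e^{i\theta})$ lies within $O(d)$ of a. The gradient bound in equation A.7 allows us to apply equation A.8. Using $|Z'(e^{i\theta})|\le C\theta^{1/\alpha-1}$, the Poisson formula, and the symmetry of $\tilde v$, we get

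$$\left|\frac{d}{d\theta}\tilde v(e^{i\theta})\right|\le\frac{Ck}\theta\,\tilde v\big((1-\theta/k)e^{i\theta}\big)\le C\int_0^\pi\frac{\tilde v(e^{it})\,dt}{(\theta-t)^2+(\theta/k)^2}.$$

Treating $\theta\ge t/2$ and $\theta<t/2$ separately, we find

$$\int_{\theta_0}^\pi\frac{d\theta}{(\theta-t)^2+(\theta/k)^2}\le\frac{Ck}{t+\theta_0}\le\frac{Ck}{\theta_0}\cdot\frac{\theta_0}{(t+\theta_0)^2}.$$

The last factor is at most a constant times the Poisson kernel at $1-\theta_0$, and $\tilde v(1-\theta_0)=v(\delta)$. By Fubini's theorem and equations A.10 and 3.13, this part of the variation is at most

$$Ck\,v(\delta)/\theta_0\le Ck^{1+\alpha/\alpha'}=Ck^{\pi/\beta}.\qquad∎$$
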